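# Revising Preferences: An Impossibility and a Corrected Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the revision of a chain of items by a strict partial order, over a finite set of items. Haret and Wallner (2021) state that four AGM-style postulates, two of them restricted to coordinated inputs, characterize the operators guided by a ranking of the chain's direct comparisons. We prove the direction from postulates to rankings, exactly as stated, by a short argument involving three inputs. The argument shows that the postulates are jointly unsatisfiable once there are three items. In that case this direction holds vacuously and its converse is false. We also show that, already on three items, no other restriction on the inputs restores the equivalence. Finally, we keep the first two postulates, replace the other two by three new ones, and give a short proof that the new list characterizes the original class of operators, with ties allowed and on all inputs.

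## 1 Introduction

An agent who ranks some items may be told, by a source it has to obey, that parts of its ranking are wrong. It must then decide which of its earlier comparisons to keep. For beliefs, such decisions are the subject of the AGM theory (Alchourrón, Gärdenfors, and Makinson 1985), whose representation theorems match postulates on the outcome with rankings that guide the choice.

Haret and Wallner (2021) develop this idea for preferences. The prior preference is a chain $\pi$, and the new information is a strict partial order $o$. Revision adds to $o$ the comparisons between neighbors in $\pi$, in order of priority, while avoiding cycles. Their main result (Theorems 2 and 3 in their paper) says that the resulting operators are exactly those satisfying postulates $\mathrm P_{1-4}$, where $\mathrm P_{3-4}$ are imposed on *coordinated* pairs of inputs. The following example shows a tension between these postulates.

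**Example 1.** An agent ranks $1$ above $2$ and $2$ above $3$. On learning that $3$ is better than $1$, it must abandon one of these comparisons, say $2$-over-$3$. If it learns instead that $2$ is better than $1$, it has no reason to abandon $2$-over-$3$.

Suppose now that it learns both facts at once. The outcome of the second revision is compatible with both, so $\mathrm P_4$ requires keeping $2$-over-$3$. But this comparison does not follow from the outcome of the first revision together with the second fact, so $\mathrm P_3$ forbids keeping it.

**Contributions.** We turn Example 1 into a proof that $\mathrm P_{1-4}$ cannot hold at any chain with at least three items, even under coordination (Theorem 1). This yields Theorem 3 of Haret and Wallner in full (Theorem 2), without the revealed ranking, transitivity lemma or level-by-level analysis of the original proof. It also refutes their Theorem 2 whenever there are at least three items. The two-way statement therefore cannot be proved as it stands.

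A vacuous implication says nothing about the revision procedure itself. We show that redefining coordination cannot repair the characterization (Proposition 1), and then characterize the same operators by modified postulates (Theorems 3 and 4), as well as those without ties (Theorem 5). Two of the new postulates refer to the operator's own choices between pairs of comparisons. None assumes that these choices are transitive.

**Related work.** The model, the addition procedure and $\mathrm P_{1-4}$ are due to Haret and Wallner (2021). So are the ideas of revealing a ranking by forcing a choice between two comparisons, and of testing transitivity on a cycle with three gaps. Haret and Wallner (2022) give representation results in a logic-based framework; we make no claim about those results. Other treatments of preference change include those of Hansson (1995) and Chomicki and Song (2005).

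Accepting or refusing a priority level as a whole is also how linear base revision works (Nebel 1994). Our transitivity argument is the classical one for choice functions (Arrow 1959), familiar in belief revision from Katsuno and Mendelzon (1991). Our final induction rests on cumulativity (Kraus, Lehmann, and Magidor 1990). The need for additional postulates in restricted formalisms has a precedent in Delgrande, Peppas, and Woltran (2018). The proofs below use no outside results.

**Outline.** Sections 2–4 recall the model, the procedure and the postulates. Section 5 settles the original statement, and Section 6 proves the corrected one. Section 7 uses concrete operators to show that two of the new postulates cannot be omitted. Section 8 concludes.

## 2 Preliminaries

Let $V$ be a finite set of items. A *strict partial order* (spo) is a transitive, irreflexive relation on $V$. Its elements are *comparisons*, and $(x,y)$ means that $x$ is better than $y$. We write $R^+$ for the transitive closure of $R$, so $R^+$ is an spo exactly when $R$ is acyclic.

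A *chain* is a strict linear order on a subset of $V$, written by listing its items from best to worst. When a prior chain $\pi$ is fixed, we name the items so that $\pi=(1,\dots,m)$. Its set of *direct comparisons* is $\delta_\pi=\{(i,i+1)\mid 1\le i<m\}$. For an spo $o$, the *cyclic* and *cycle-free* parts of $\pi$ are

$$\kappa_\pi^o=\{(i,i+1)\in\delta_\pi\mid (i+1,i)\in(\pi\cup o)^+\},\qquad \alpha_\pi^o=\delta_\pi\setminus\kappa_\pi^o.$$

No element of $\alpha_\pi^o$ lies on a cycle of $\pi\cup o$. Hence, for every $\delta\subseteq\delta_\pi$,

$$\text{if } o\cup\delta \text{ is acyclic, then so is } o\cup\alpha_\pi^o\cup\delta. \tag{1}$$

Our $\alpha_\pi^o$ follows the displayed definition of Haret and Wallner. Their accompanying text also includes in it the other pairs of $(\pi\cup o)^+$ that lie on no cycle. The proofs of Theorems 1 and 2 work under either reading. Elsewhere we use the definition above.

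## 3 Revising Preferences by Adding Comparisons

A *revision operator* $\triangleright$ maps each chain $\pi$ and spo $o$ to an spo $\pi\triangleright o$. A *preference assignment* gives each chain $\pi$ a total preorder $\le_\pi$ on $\delta_\pi$, in which lower means better. (Haret and Wallner take preorders on $V\times V$, but use only their restrictions to $\delta_\pi$.)

List the equivalence classes, or *levels*, of $\le_\pi$ from best to worst. Given $o$, let $B_i$ be the intersection of level $i$ with $\kappa_\pi^o$, and put

$$\operatorname{add}^0(o)=(o\cup\alpha_\pi^o)^+,$$

$$\operatorname{add}^i(o)=\begin{cases}(\operatorname{add}^{i-1}(o)\cup B_i)^+ & \text{if this is an spo,}\\ \operatorname{add}^{i-1}(o)&\text{otherwise.}\end{cases}$$

We say that $B_i$ is *accepted* in the first case and *refused* in the second. The operator *induced* by the assignment returns the last term of this sequence.

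**Example 2.** Let $\pi=(1,2,3)$, and consider

$$o=\{(3,1)\},\qquad p=\{(3,1),(2,1)\},\qquad q=\{(3,1),(3,2)\}.$$

For each of these inputs the cyclic part is all of $\delta_\pi$. The three total preorders on $\delta_\pi$ give the following results.

| Operator | Ranking | $o$ | $p$ | $q$ |
|---|---|---|---|---|
| $\triangleright^1$ | $(1,2)<_\pi(2,3)$ | $(3,1,2)$ | $(2,3,1)$ | $(3,1,2)$ |
| $\triangleright^2$ | $(2,3)<_\pi(1,2)$ | $(2,3,1)$ | $(2,3,1)$ | $(3,1,2)$ |
| $\triangleright^{\mathrm t}$ | tie | $o$ | $p$ | $q$ |

## 4 The Original Postulates

The postulates of Haret and Wallner concern a chain $\pi$ and spos $o,o_1,o_2$ with $o_1\cup o_2$ acyclic:

- $(\mathrm P_1)$ $\pi\triangleright o$ is an spo of the form $(o\cup\delta)^+$, with $\delta\subseteq\delta_\pi$.
- $(\mathrm P_2)$ $\alpha_\pi^o\subseteq\pi\triangleright o$.
- $(\mathrm P_3)$ $\pi\triangleright(o_1\cup o_2)^+\subseteq((\pi\triangleright o_1)\cup o_2)^+$.
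- $(\mathrm P_4)$ If $(\pi\triangleright o_1)\cup o_2$ is acyclic, then $((\pi\triangleright o_1)\cup o_2)^+\subseteq\pi\triangleright(o_1\cup o_2)^+$.

Say that a relation *decides* a comparison if it contains the comparison or its inverse. The pair $(o_1,o_2)$ is *coordinated with respect to $\pi$* if the following holds for every $\delta\subseteq\kappa_\pi^{o_1}$ having no element decided by $(o_1\cup o_2)^+$: if $o_1\cup\delta$ is acyclic, then so is $o_1\cup o_2\cup\delta$.

Theorem 2 of Haret and Wallner asserts that every induced operator satisfies $\mathrm P_{1-2}$, and satisfies $\mathrm P_{3-4}$ on coordinated pairs. Their Theorem 3 asserts the converse.

## 5 The Limits of Coordination

Coordination disregards comparisons that the combined input reverses. For this reason it does not exclude Example 1.

**Theorem 1.** *Let $\pi$ be a chain with at least three items. No operator satisfies, at $\pi$, both $\mathrm P_{1-2}$ and the restriction of $\mathrm P_{3-4}$ to coordinated pairs.*

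*Proof.* Suppose $\triangleright$ does. Let $\pi=(1,\dots,m)$ and $o=\{(3,1)\}$. By $\mathrm P_1$, we have $\pi\triangleright o=(o\cup\delta)^+$ for some $\delta\subseteq\delta_\pi$ that omits at least one of $(1,2)$ and $(2,3)$. Call an omitted one $d$ and the other one $c$. Let $u$ consist of the inverse of $c$.

The relation $o\cup u\cup(\delta_\pi\setminus\{c\})$ is acyclic: it lies in the chain $(2,\dots,m,1)$ if $c=(1,2)$, and in $(3,\dots,m,1,2)$ if $c=(2,3)$. Since $u$ decides $c$, both $(u,o)$ and $(o,u)$ are therefore coordinated.

The only cycle of $\pi\cup u$ consists of $c$ and its inverse, so $\mathrm P_{1-2}$ give $\pi\triangleright u=(u\cup(\delta_\pi\setminus\{c\}))^+$. This contains $d$, and its union with $o$ is acyclic. Applying $\mathrm P_4$ to $(u,o)$ and then $\mathrm P_3$ to $(o,u)$, we get

$$d\in\pi\triangleright(o\cup u)^+\subseteq(o\cup\delta\cup u)^+.$$

But if $d=(2,3)$, no pair of $o\cup\delta\cup u$ ends in $3$, and if $d=(1,2)$, none starts in $1$. This is a contradiction. ∎

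Both halves of the original statement are now settled. The first sentence below is Theorem 3 of Haret and Wallner, and the second refutes their Theorem 2.

**Theorem 2.** *For every finite $V$, an operator that satisfies $\mathrm P_{1-2}$, and satisfies $\mathrm P_{3-4}$ on coordinated pairs, is induced by a preference assignment. If $|V|\ge3$, no induced operator satisfies these conditions.*

*Proof.* If $|V|\ge3$, no operator satisfies the conditions, by Theorem 1. If $|V|\le2$, then either $\pi\cup o$ is acyclic, or $\pi=\{(1,2)\}$ and $o=\{(2,1)\}$. Postulates $\mathrm P_{1-2}$ force the result $(\pi\cup o)^+$ in the first case and $o$ in the second. Every induced operator returns these same results. ∎

Theorem 4 of Haret and Wallner, which strengthens $\mathrm P_1$ and uses linear rankings, has the same status. The proof just given establishes its direction from postulates to rankings, and refutes the converse for $|V|\ge3$.

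The error can be traced to Case 1 in the proof of their Theorem 1. There coordination is applied to a set of comparisons without checking that $(o_1\cup o_2)^+$ leaves them undecided. One might hope to correct this by redefining coordination, but no condition on the inputs will do. By an *instance* of $\mathrm P_3$ or $\mathrm P_4$ we mean that postulate for one triple $(\pi,o_1,o_2)$.

**Proposition 1.** *For $V=\{1,2,3\}$, some operator is not induced, yet satisfies $\mathrm P_{1-2}$ and every instance of $\mathrm P_3$ or $\mathrm P_4$ that all induced operators satisfy.*

*Proof.* Use the notation of Example 2, with arbitrary rankings for the other chains. Let $\triangleright$ agree with $\triangleright^1$, except that $\pi\triangleright o=o$. It satisfies $\mathrm P_{1-2}$. It matches no row of the table, so it is not induced.

An instance depends only on the results for two inputs, $o_1$ and $o'=(o_1\cup o_2)^+\supseteq o_1$. If its chain is not $\pi$, or neither input is $o$, then $\triangleright$ agrees with $\triangleright^1$ on both. If its chain is $\pi$, one input is $o$, and the other is $\emptyset$, $o$ or a linear order on $V$, then $\triangleright$ agrees with $\triangleright^{\mathrm t}$ on both.

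This leaves $o_1=o$ and $o'\in\{p,q\}$, at the chain $\pi$. Here $\triangleright$ satisfies $\mathrm P_4$, because $((\pi\triangleright o)\cup o_2)^+=o'\subseteq\pi\triangleright o'$. The instance of $\mathrm P_3$ is not required, since an induced operator violates it. For $o'=p$ it fails for $\triangleright^1$ at the comparison $(2,3)$, and for $o'=q$ it fails for $\triangleright^2$ at $(1,2)$. ∎

## 6 Characterizing the Induced Operators

We keep $\mathrm P_{1-2}$. Our first new postulate is the part of $\mathrm P_{3-4}$ in which the extra information comes from $\pi$ and is compatible with the result. It applies to every chain $\pi$ and spo $o$, as do all postulates in this section.

- $(\mathrm R_3)$ If $\delta\subseteq\delta_\pi$ and $(\pi\triangleright o)\cup\delta$ is acyclic, then $\pi\triangleright(o\cup\delta)^+=((\pi\triangleright o)\cup\delta)^+$.

To read a ranking off an operator, we close $\pi=(1,\dots,m)$ into a ring and leave some gaps. For nonempty $S\subseteq\delta_\pi$, let

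$$r_S=\big((\delta_\pi\setminus S)\cup\{(m,1)\}\big)^+.$$

The relation $\delta_\pi\cup\{(m,1)\}$ is a single cycle. Thus $r_S$ is an spo, $r_S\cap\delta_\pi=\delta_\pi\setminus S$, and $\kappa_\pi^{r_S}=\delta_\pi$. Moreover, for $\delta\subseteq\delta_\pi$,

$$r_S\cup\delta\text{ is acyclic iff }S\not\subseteq\delta,\quad\text{and then }(r_S\cup\delta)^+=r_{S\setminus\delta}.\tag{2}$$

Let $L(S)=\delta_\pi\setminus(\pi\triangleright r_S)$ be the set of direct comparisons lost in revising by $r_S$. Under $\mathrm P_1$, it follows from (2) that

$$\emptyset\ne L(S)\subseteq S\qquad\text{and}\qquad\pi\triangleright r_S=r_{L(S)}.\tag{3}$$

The *revealed relation* on $\delta_\pi$ is defined by

$$c\preceq_\pi d\quad\text{iff}\quad d\in L(\{c,d\}).$$

We say that $c$ and $d$ are *tied* if $c\preceq_\pi d$ and $d\preceq_\pi c$, and that $c$ *beats* $d$ if only the first holds. A comparison $c\in\kappa_\pi^o\setminus o$ is *available at $o$* if

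$$o\cup\{d\in\kappa_\pi^o\mid d\text{ is tied with }c\}$$

is acyclic. When each comparison is tied only with itself, the available comparisons are just the elements of $\kappa_\pi^o$ that $o$ leaves undecided. The remaining postulates are:

- $(\mathrm R_4)$ If $c$ is available at $o$ and no comparison available at $o$ beats it, then $c\in\pi\triangleright o$.
- $(\mathrm R_5)$ If nothing is available at $o$, then $\pi\triangleright o\subseteq(o\cup\alpha_\pi^o)^+$.

Postulate $\mathrm R_4$ is a Condorcet-type condition: a comparison that loses to none of its rivals separately is not sacrificed to several of them together. Postulate $\mathrm R_5$ says that, with nothing available, only the cycle-free part is added.

**Theorem 3.** *Every induced operator satisfies $\mathrm P_{1-2}$ and $\mathrm R_{3-5}$. For each chain $\pi$, its revealed relation is the preorder $\le_\pi$ that induces it.*

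*Proof.* Postulates $\mathrm P_{1-2}$ hold by construction.

For the revealed relation, revise by $r_{\{c,d\}}$. The sets $B_i$ are entire levels, and those containing neither $c$ nor $d$ are already in the input. If $c<_\pi d$, then by (2) the level of $c$ is accepted and that of $d$ is refused, so $L(\{c,d\})=\{d\}$. If $c$ and $d$ share a level, it is refused, so $L(\{c,d\})=\{c,d\}$. Hence $\preceq_\pi$ equals $\le_\pi$.

For $\mathrm R_3$, put $o'=(o\cup\delta)^+$. Since $(\pi\cup o')^+=(\pi\cup o)^+$, the inputs $o$ and $o'$ have the same cycle-free part and the same sets $B_i$. We show by induction that

$$\operatorname{add}^i(o')=(\operatorname{add}^i(o)\cup\delta)^+.$$

This is clear for $i=0$. If $B_i$ is accepted for $o$, then $\operatorname{add}^{i-1}(o)\cup\delta\cup B_i$ lies in the acyclic relation $(\pi\triangleright o)\cup\delta$, so $B_i$ is accepted for $o'$. If $B_i$ is refused for $o$, the same cycle causes its refusal for $o'$. Either way the equality is preserved.

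For $\mathrm R_{4-5}$, observe that an element of $B_i\setminus o$ is available exactly when $o\cup B_i$ is acyclic. So if $B_i$ has no available element, then $B_i\subseteq o$ or $o\cup B_i$ has a cycle, and step $i$ changes nothing. This proves $\mathrm R_5$. If $c\in B_i$ is available and no available comparison beats it, the same observation gives $\operatorname{add}^{i-1}(o)=(o\cup\alpha_\pi^o)^+$. Then $B_i$ is accepted by (1), which proves $\mathrm R_4$. ∎

For the converse, we first check that the revealed relation is a ranking.

**Lemma 1.** *If $\triangleright$ satisfies $\mathrm P_1$ and $\mathrm R_3$, then $\preceq_\pi$ is a total preorder on $\delta_\pi$.*

*Proof.* Reflexivity and totality follow from (3). Suppose $T\subseteq S$ and $L(S)\cap T\neq\emptyset$. Apply $\mathrm R_3$ with $o=r_S$ and $\delta=S\setminus T$. By (2) and (3) this gives $\pi\triangleright r_T=r_{L(S)\cap T}$, that is,

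$$L(T)=L(S)\cap T.\tag{4}$$

Now let $c\preceq_\pi d\preceq_\pi e$ and $S=\{c,d,e\}$. If $c\in L(S)$, then (4) with $T=\{c,d\}$ gives $d\in L(S)$. Likewise, $d\in L(S)$ gives $e\in L(S)$. As $L(S)$ is nonempty, it must contain $e$. Then (4) with $T=\{c,e\}$ gives $c\preceq_\pi e$. ∎

There is no need to follow the addition procedure a second time, because the postulates determine an operator from its revealed relation.

**Theorem 4.** *Every operator satisfying $\mathrm P_{1-2}$ and $\mathrm R_{3-5}$ is induced by a preference assignment, whose preorder on each $\delta_\pi$ is unique.*

*Proof.* By Lemma 1, the revealed relations of $\triangleright$ form an assignment. Let $\triangleright'$ be the operator it induces. By Theorem 3, $\triangleright'$ satisfies the postulates and has the same revealed relations as $\triangleright$, hence the same available comparisons.

Suppose the two operators differ at $\pi$, and choose an inclusion-maximal $o$ with $\pi\triangleright o\ne\pi\triangleright' o$. Some comparison is available at $o$, since otherwise $\mathrm P_{1-2}$ and $\mathrm R_5$ make both results equal to $(o\cup\alpha_\pi^o)^+$. Let $c$ be a $\preceq_\pi$-least available comparison. Both results contain $c$, by $\mathrm R_4$. Since $c\notin o$, postulate $\mathrm R_3$ and the maximality of $o$ give

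$$\pi\triangleright o=\pi\triangleright(o\cup\{c\})^+=\pi\triangleright'(o\cup\{c\})^+=\pi\triangleright' o,$$

a contradiction. Uniqueness follows from the second sentence of Theorem 3. ∎

Rankings without ties correspond to the following requirement.

- $(\mathrm R_{\mathsf D})$ $\pi\triangleright o$ decides every direct comparison of $\pi$.

**Theorem 5.** *An operator satisfies $\mathrm P_1$, $\mathrm R_{3-4}$ and $\mathrm R_{\mathsf D}$ if and only if it is induced by an assignment that orders each $\delta_\pi$ linearly.*

*Proof.* Under a linear ranking each $B_i$ has at most one element, and this element is refused only if its inverse is in $\operatorname{add}^{i-1}(o)$. So $\mathrm R_{\mathsf D}$ holds, and Theorem 3 supplies the other postulates.

Conversely, assume $\mathrm P_1$ and $\mathrm R_{\mathsf D}$. The result $\pi\triangleright o$ lies in $(\pi\cup o)^+$, which reverses no element of $\alpha_\pi^o$, so $\mathrm P_2$ holds. Distinct $c,d$ are never tied: otherwise $\pi\triangleright r_{\{c,d\}}=r_{\{c,d\}}$, which omits $c$ and, by (2), also its inverse. Consequently, if nothing is available at $o$, each element of $\kappa_\pi^o\setminus o$ forms a cycle with $o$, and $\mathrm P_1$ yields $\mathrm R_5$. With $\mathrm R_{3-4}$, Theorem 4 now applies, and the revealed preorders are linear. ∎

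## 7 Concrete Operators

The *trivial* operator of Haret and Wallner ties all direct comparisons, and their *lexicographic* operator ranks them by position in the chain. Both satisfy $\mathrm P_{1-2}$ and $\mathrm R_{3-5}$, and the latter also satisfies $\mathrm R_{\mathsf D}$.

The next two operators show that neither $\mathrm R_4$ nor $\mathrm R_5$ can be dropped from Theorem 4 when $|V|\ge4$. We define them at $\pi=(1,2,3,4)$, and let them agree with an induced operator at all other chains.

**Example 3.** Give $(1,2)$, $(2,3)$ and $(3,4)$ the weights $2$, $4$ and $3$, respectively. Return $(o\cup\delta^*)^+$, where $\delta^*$ is the unique heaviest subset of $\delta_\pi$ with $o\cup\delta^*$ acyclic.

This operator satisfies $\mathrm P_1$ and $\mathrm R_{\mathsf D}$, and hence $\mathrm P_2$ and $\mathrm R_5$, as in the last proof. It satisfies $\mathrm R_3$, because a heaviest set remains heaviest when competitors are removed. In a choice between two comparisons it drops the lighter one, so $(2,3)$ beats both others. At $o=\{(3,1),(4,2)\}$ the comparison $(2,3)$ is available, yet it is given up in favor of $(1,2)$ and $(3,4)$ together. Thus $\mathrm R_4$ fails.

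**Example 4.** Use the trivial operator when $\kappa_\pi^o=\delta_\pi$, and the lexicographic operator otherwise. Postulates $\mathrm P_{1-2}$ hold. So does $\mathrm R_3$, since it relates inputs with the same cyclic part.

All direct comparisons are revealed to be tied. By (1), $o\cup\kappa_\pi^o$ has a cycle whenever $\kappa_\pi^o\neq\emptyset$. Hence nothing is ever available, and $\mathrm R_4$ holds. However, revising by $\{(3,1)\}$ keeps $(1,2)$, so $\mathrm R_5$ fails.

## 8 Conclusion

Three inputs suffice to show that $\mathrm P_{1-4}$ conflict, even under coordination, on every chain with at least three items. Together with the immediate case of at most two items, this proves the direction from postulates to rankings in the theorem of Haret and Wallner. For three or more items it refutes the other direction. Their revision procedure nevertheless has an exact characterization by $\mathrm P_{1-2}$ and $\mathrm R_{3-5}$.

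Postulates $\mathrm R_{4-5}$ are further from the AGM originals than those they replace, since they mention revealed choices. Proposition 1 shows that merely restricting $\mathrm P_{3-4}$ is not enough, but leaves room for other formulations. It would also be useful to treat prior preferences that are not chains, where a single ring no longer passes through all direct comparisons.
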